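\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{q}{Question}

\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\diam}{diam}
\newcommand{\CCC}{\ensuremath{\mathcal C}}

\title{Large Coalitions Can Block Every Max-Loss Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-centroid clustering with the max-loss objective, it can happen that every partition of $n$ agents into $k$ clusters is blocked by $\frac nk$ agents. We ask how much larger such unavoidable coalitions can be. For every integer $s\ge2$ and all large $k$, we construct metric spaces in which every clustering is blocked by almost $\frac{2s}{s+1}\cdot\frac nk$ agents, each of whom improves by a factor of at least $2^{1/s}$. Thus the core can stay empty when the required coalition size, or the number of clusters, is nearly doubled. We then characterize the factor by which the coalition size must grow to guarantee a nonempty core. It is the same for Euclidean and for general metric spaces, and it equals the optimal constant for approximately stable committees in ranked elections, which lies between $2$ and $4.911$.
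\end{abstract}

\section{Introduction}\label{intro}

Proportional fairness in clustering rests on a simple entitlement: if $n$ agents are divided into $k$ clusters, then any $\frac nk$ of them may claim a cluster for themselves. The idea is due to \citet{CFLM19}, whose agents care about the distance to a cluster center. \citet{CMS24} carried it over to \emph{non-centroid} clustering, where agents care about the other members of their cluster. Under the \emph{max-loss objective}, an agent evaluates a cluster by the member farthest from her. A clustering is in the \emph{$\alpha$-core} if no entitled coalition can leave and thereby reduce the loss of each of its members by a factor greater than $\alpha$.

\citet{CMS24} proved that the $2$-core is never empty and asked whether the same is true of the $1$-core. \citet{BDKP25} showed that it is not: for each $k\ge3$, the $\alpha$-core can be empty for all $\alpha<2^{1/5}$, and for $k=3$ it can be empty in the Euclidean plane for all $\alpha<1.138$. Their metric example is finely balanced. It is built around five coalitions of exactly $\frac nk$ agents, and a single additional cluster makes it stable.\footnote{In their notation, take the clusters $\{w\}$, $G_1\cup\{a\}$, $G_2\cup\{b\}$ and $G_3\cup\{c\}$.}

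One might therefore hope that the impossibility disappears once coalitions have to be somewhat larger. The \emph{$(\alpha,\beta)$-core} is defined like the $\alpha$-core, except that only coalitions of at least $\beta\frac nk$ agents may leave. Relaxations of this kind were studied by \citet{LLSWW21} for centroid clustering and by \citet{CMS24} for the average loss.

\begin{q}
Under the max-loss objective, for which $\beta$ can the $(1,\beta)$-core be empty?
\end{q}

Our first result strengthens the impossibility in both parameters at once, provided that $k$ is large.

\begin{theorem}\label{thm:lower}
Let $s\ge2$ be an integer and let $1\le\beta<\frac{2s}{s+1}$. For every sufficiently large $k$ there is a metric space on $n$ agents, with $k\mid n$ and all nonzero distances in $[1,2]$, whose $(\alpha,\beta)$-core is empty for every $\alpha<2^{1/s}$.
\end{theorem}

For $s=2$, the factor is $\sqrt2$ and $\beta$ may be any number below $\frac43$. For $s=5$, we recover the factor $2^{1/5}$ of \citet{BDKP25}, now for all $\beta<\frac53$. Letting $s$ grow shows that the $(1,\beta)$-core can be empty for all $\beta<2$. Applying this with $\lfloor\beta k\rfloor$ in place of $k$, we see that even $\lfloor\beta k\rfloor$ clusters may not suffice to rule out blocking coalitions of $\frac nk$ or more agents.

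Our main result identifies the exact threshold with a constant from voting theory. In a \emph{ranked election}, finitely many voters rank finitely many candidates without ties. A voter prefers a candidate $c$ to a set $W$ of candidates, called a \emph{committee}, if she ranks $c$ above every member of $W$. Define
\[
u_j\coloneqq\sup_{\text{ranked elections}}\ \min_{|W|\le j}\ \max_{c}\ \bigl(\text{fraction of voters who prefer $c$ to $W$}\bigr)
\]
and
\[
\sigma\coloneqq\sup_{j\ge1}\,(j+1)\,u_j .
\]
The numbers $u_j$ are the subject of the work on Condorcet winning sets \citep{ELS15} and approximately stable committees \citep{JMW20}. It is known that $u_j\ge\frac2{j+1}$ \citep[see][Appendix~B]{CLRVW25}. \citet{JMW20} proved that $u_j\le 16/j$, and \citet{CLRVW25} lowered the constant to $9.8217$. Building on \citet{SNL25}, \citet[Section~3]{CRW26} obtain
\begin{equation}\label{eq:known}
u_j\le 4.911/j\qquad\text{for all }j\ge1 .
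\end{equation}

\begin{theorem}\label{thm:threshold}
The following holds for the max-loss objective.
\begin{enumerate}
\item[(a)] If $\beta>\sigma$, then the $(1,\beta)$-core is nonempty for every $k$ and every metric space.
\item[(b)] If $1\le\beta<\sigma$, then for every sufficiently large $k$ there is a Euclidean space on $n$ agents, with $k\mid n$, whose $(1,\beta)$-core is empty.
\end{enumerate}
Moreover, $2\le\sigma\le4.911$.
\end{theorem}

Part (a) is the easy direction. It treats clusters as candidates, much as \citet{JMW20} treat facility locations. Part (b) shows that nothing is lost by doing so, although losses come from symmetric distances and a cluster can please its members simply by expelling some of them. In particular, every improved bound on $\sigma$, upper or lower, is a bound for clustering, and conversely. \citet{BDKP25} ask whether Euclidean spaces admit a better core guarantee than general metric spaces. When the guarantee is measured by coalition size and the dimension is unrestricted, the answer is no. We use \eqref{eq:known} only for the numerical upper bound on $\sigma$.

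Finally, we bound how far the factors in Theorem~\ref{thm:lower} can be raised. The clustering below comes from the greedy cohesive algorithm of \citet{CMS24}, and the case $s=1$ gives their factor $2$.

\begin{theorem}\label{thm:upper}
Every metric space has a $k$-clustering that is in the $(2^{1/s},s)$-core for all integers $s\ge1$. If all nonzero distances lie in $[1,2]$, then this clustering is also in the $(\sqrt2,1)$-core.
\end{theorem}

So for metric spaces with nonzero distances in $[1,2]$, the optimal factor is exactly $\sqrt2$ throughout the range $1\le\beta<\frac43$.

\paragraph{Notation.}
Throughout, $(N,d)$ is a (pseudo)metric space on $n\ge k\ge2$ agents. It is \emph{Euclidean} if it embeds isometrically into $\mathbb R^t$ with the Euclidean norm for some $t$. For $i\in S\subseteq N$ we put $\loss_i(S)\coloneqq\max_{i'\in S}d(i,i')$ and $\diam(S)\coloneqq\max_{i\in S}\loss_i(S)$. A \emph{$k$-clustering} $\CCC$ is a partition of $N$ into $k$ nonempty clusters, and $\loss_i(\CCC)$ is the loss of $i$ in her own cluster. Splitting a cluster increases nobody's loss, so for existence results it suffices to find a partition into at most $k$ clusters.

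Let $\alpha,\beta\ge1$. A coalition $S$ \emph{$\alpha$-blocks} $\CCC$ if $\alpha\loss_i(S)<\loss_i(\CCC)$ for every $i\in S$. The \emph{$(\alpha,\beta)$-core} consists of the $k$-clusterings that are not $\alpha$-blocked by any coalition of at least $\beta\frac nk$ agents.

We also need elections with ties. An \emph{election with ranks in $\{0,\dots,s\}$} consists of a finite set $V$ of voters, a finite set $A$ of candidates, and ranks $\rho_v(c)\in\{0,\dots,s\}$ for $v\in V$ and $c\in A$, where smaller ranks are better. For a committee $W\subseteq A$ let $\rho_v(W)\coloneqq\min_{c\in W}\rho_v(c)$, with $\rho_v(\emptyset)\coloneqq s$. Voter $v$ \emph{prefers} $c$ to $W$ if $\rho_v(c)<\rho_v(W)$. A ranked election is the special case in which $s=|A|$ and each $\rho_v$ is a bijection onto $\{0,\dots,s-1\}$. For $j\ge1$, we call an election \emph{$(j,\gamma)$-unstable} if every committee $W$ with $|W|\le j$ has a \emph{challenger}, that is, a candidate whom at least $\gamma|V|$ voters prefer to $W$.

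\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We turn an arbitrary unstable election into a clustering instance. A copy of the electorate sits on every vertex of a sparse hypergraph whose edges are labeled with candidates. Up to a small error, all that a cluster can do is supply the label of one edge to the electorates on that edge. With too few clusters, many electorates receive at most $j$ candidates. Some of them share a challenger and fill an edge labeled with it, and this edge yields the blocking coalition.

We begin with the hypergraph. Two distinct vertices are \emph{adjacent} if some edge contains both. The next lemma is a labeled form of the theorem of \citet{EH66} on hypergraphs without short cycles or large independent sets. We include the standard deletion argument.

\begin{lemma}\label{lem:hyper}
Let $r\ge2$, let $\delta>0$, and let $A$ be a finite nonempty set. For every sufficiently large $m$ there is an $r$-uniform hypergraph on $m$ vertices, with a label $c(e)\in A$ on each edge $e$, such that
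\begin{enumerate}
\item[(H1)] two distinct edges share at most one vertex,
\item[(H2)] any three pairwise adjacent vertices lie in a common edge, and
\item[(H3)] every set of at least $\delta m$ vertices contains an edge of each label.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L\coloneqq\lceil8\delta^{-r}\rceil$. For each label, draw $Lm$ tuples of $r$ vertices, choosing all entries independently and uniformly. Fix a label and a set $X$ of at least $\delta m$ vertices. The number of tuples with this label and all entries in $X$ is binomial with mean at least $8m$. By the Chernoff bound, it is below $4m$ with probability at most $\exp(-m)$. There are at most $|A|2^m$ choices of the label and of $X$. Hence, with probability tending to $1$, every such $X$ contains at least $4m$ tuples of each label.

For $\ell\in\{1,2,3\}$, an \emph{$\ell$-cycle} is a cyclic sequence of $\ell$ different draws, each with an entry position and a different exit position, such that the vertex at each exit equals the vertex at the next entry. There are at most $(|A|Lmr^2)^\ell$ ways to choose the draws and positions, and each is a cycle with probability $m^{-\ell}$. So the expected number of these cycles is bounded independently of $m$, and with probability tending to $1$ there are fewer than $m$ of them.

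Fix an outcome with both properties and delete one tuple from each cycle. As there are no $1$-cycles, every remaining tuple consists of $r$ distinct vertices. We take these sets as edges. The absence of $2$-cycles shows that they are distinct and gives (H1). Three pairwise adjacent vertices without a common edge would be joined by three distinct edges, which form a $3$-cycle. This gives (H2). Since we deleted fewer than $m$ tuples, (H3) holds too.
\end{proof}

The following lemma is the heart of the paper. It assigns a \emph{level} to each pair of agents and leaves us free to convert levels into distances afterwards.

\begin{lemma}\label{lem:reduction}
Suppose that there is a $(j,\gamma)$-unstable election with ranks in $\{0,\dots,s\}$, and let $1\le\beta<(j+1)\gamma$. For every sufficiently large $k$ there are a set $N$ of $n$ agents, with $k\mid n$, and a level $h(i,i')\in\{0,\dots,s\}$ for each unordered pair of distinct agents, with the following property.

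Let $f\colon\{0,\dots,s\}\to\mathbb R_{>0}$ and $\alpha\ge1$ satisfy $\alpha f(t)<f(t+1)$ for all $t<s$, and suppose that $d(i,i')\coloneqq f(h(i,i'))$ for $i\ne i'$ defines a metric. Then the $(\alpha,\beta)$-core of $(N,d)$ is empty.
\end{lemma}

\begin{proof}
Let $(V,A,\rho)$ be the election. Choose an integer $p\ge3$ with $(j+1)\gamma\bigl(1-\frac2p\bigr)\ge\beta$ and set
\[
r\coloneqq(j+1)(p-2),\qquad \delta\coloneqq\frac1{p|A|},\qquad m\coloneqq pk .
\]
As $r$ and $\delta$ do not depend on $k$, Lemma~\ref{lem:hyper} provides a labeled hypergraph with these parameters once $k$ is large. For each vertex $x$ we create a \emph{group} $G_x\coloneqq\{(x,v):v\in V\}$ of agents, and $N$ is the union of all groups. Thus $\frac nk=p|V|$. The level of two distinct agents is
\[
h\bigl((x,v),(y,v')\bigr)\coloneqq
\begin{cases}
0 & \text{if } x=y,\\
\min\{\rho_v(c),\rho_{v'}(c)\} & \text{if $x\ne y$ lie in an edge with label $c$},\\
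s & \text{otherwise.}
\end{cases}
\]
This is well defined by (H1). The minimum lets a symmetric function express individual ranks: in a cluster that lies within one edge, every agent outside a single group will see exactly her own rank of the label as her highest level.

Let $\CCC$ be any $k$-clustering. We go through its clusters, \emph{mark} at most one vertex for each, and build a committee $W_x\subseteq A$ for every vertex $x$. Initially all committees are empty. Let $C$ be a cluster, and let $X$ be the set of vertices whose groups meet $C$. There are three cases.

\medskip
\noindent\textbf{Case 1: $X$ is a single vertex.}
We mark this vertex.

\medskip
\noindent\textbf{Case 2: $X$ contains two distinct nonadjacent vertices $y$ and $z$.}
At most one vertex of $X$ is adjacent to all other vertices of $X$. Indeed, suppose that $x$ and $x'$ are two such vertices. They differ from $y$ and $z$, so by (H2) each of $\{x,x',y\}$ and $\{x,x',z\}$ lies in an edge. By (H1) these edges coincide, which makes $y$ and $z$ adjacent, a contradiction.

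We mark this vertex if it exists. Every agent of $C$ at any other vertex shares $C$ with an agent at a nonadjacent vertex, so her loss is $f(s)$.

\medskip
\noindent\textbf{Case 3: $X$ consists of at least two pairwise adjacent vertices.}
Let $e$ be the edge through two of them. By (H2) and (H1), all of $X$ lies in $e$. Let $c\coloneqq c(e)$, and add $c$ to $W_x$ for every $x\in X$. Choose an agent $(x^*,v^*)\in C$ for which $\rho_{v^*}(c)$ is largest, and mark $x^*$. For every agent $(x,v)\in C$ with $x\ne x^*$ we have
\[
h\bigl((x,v),(x^*,v^*)\bigr)=\min\{\rho_v(c),\rho_{v^*}(c)\}=\rho_v(c),
\]
so her loss is at least $f(\rho_v(c))$.

\medskip
Once all clusters have been treated, consider an agent $(x,v)$ at an unmarked vertex $x$. Her cluster falls under Case 2 or Case 3. Her loss is therefore $f(s)$, or at least $f(\rho_v(c))$ for some $c\in W_x$. Since $f$ is increasing,
\begin{equation}\label{eq:current}
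\loss_{(x,v)}(\CCC)\ge f\bigl(\rho_v(W_x)\bigr)\qquad\text{for all unmarked $x$ and all $v\in V$.}
\end{equation}

Call a vertex $x$ \emph{underserved} if it is unmarked and $|W_x|\le j$. Each cluster adds a candidate to at most $r$ committees, so
\[
\sum_x|W_x|\le rk=(j+1)(p-2)k .
\]
Hence at most $(p-2)k$ vertices have $|W_x|\ge j+1$. At most $k$ of the $pk$ vertices are marked, so at least $k$ vertices are underserved.

Pick a challenger of $W_x$ for each underserved $x$. Some candidate $c$ is picked for at least $k/|A|=\delta m$ vertices. By (H3), these vertices contain an edge $e$ with label $c$. Consider the coalition
\[
S\coloneqq\{(x,v): x\in e,\ \rho_v(c)<\rho_v(W_x)\}.
\]
It contains at least $\gamma|V|$ agents from each of $r$ groups, so
\[
|S|\ge(j+1)(p-2)\gamma|V|\ge\beta p|V|=\beta\tfrac nk .
\]
Let $i=(x,v)\in S$. Her level with any other member of $S$ is at most $\rho_v(c)$, because it is either $0$ or a minimum that involves $\rho_v(c)$. Moreover, $\rho_v(c)+1\le\rho_v(W_x)\le s$. Together with \eqref{eq:current}, this gives
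\[
\alpha\loss_i(S)\le\alpha f\bigl(\rho_v(c)\bigr)<f\bigl(\rho_v(c)+1\bigr)\le f\bigl(\rho_v(W_x)\bigr)\le\loss_i(\CCC).
\]
Thus $S$ $\alpha$-blocks $\CCC$.
\end{proof}

To prove Theorem~\ref{thm:lower}, we apply the lemma to a Condorcet cycle. Let $V=A=\{0,\dots,s\}$ and
\[
\rho_v(c)\coloneqq(v+c)\bmod(s+1).
\]
Every voter prefers the candidate $(c-1)\bmod(s+1)$ to the committee $\{c\}$, except for the one voter with $\rho_v(c)=0$. Every voter prefers the candidate $0$ to the empty committee, except for voter $s$. The election is therefore $\bigl(1,\frac s{s+1}\bigr)$-unstable, and Lemma~\ref{lem:reduction} applies whenever $1\le\beta<\frac{2s}{s+1}$.

Take $f(t)\coloneqq2^{t/s}$. All distances between distinct agents then lie in $[1,2]$, so the triangle inequality holds. We have $\alpha f(t)<f(t+1)$ for every $\alpha<2^{1/s}$, and the theorem follows.\qed

\medskip
As an illustration, let $s=2$. The distances between two groups on an edge with label $0$ are
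\[
\begin{array}{c|ccc}
 & (y,0) & (y,1) & (y,2)\\\hline
(x,0) & 1 & 1 & 1\\
(x,1) & 1 & \sqrt2 & \sqrt2\\
(x,2) & 1 & \sqrt2 & 2
\end{array}
\]
and the other labels shift the roles of the three voters cyclically. If all agents on this edge form a cluster, then the members of $G_x$ have losses $1,\sqrt2,2$. An edge through $x$ with label $2$ offers them $2,1,\sqrt2$, so two of the three would gain a factor of $\sqrt2$ there.

\section{Proof of Theorem~\ref{thm:threshold}}\label{sec:threshold}

\paragraph{Part (a).}
We show that every metric space $(N,d)$ has a $k$-clustering $\CCC$ such that
\begin{equation}\label{eq:small}
|S|\le u_{k-1}\,n\qquad\text{for every coalition $S$ that $1$-blocks $\CCC$.}
\end{equation}
This suffices, because $u_{k-1}n\le\sigma\frac nk$ by the definition of $\sigma$.

Form a ranked election whose voters are the agents and whose candidates are the nonempty subsets of $N$. Agent $i$ first lists the sets that contain her, in order of increasing loss, and then all other sets. Ties are broken arbitrarily. By the definition of $u_{k-1}$, there is a committee $W$ of at most $k-1$ sets such that no set is preferred to $W$ by more than $u_{k-1}n$ agents.

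Assign each agent who lies in some set of $W$ to her highest-ranked set in $W$, which then contains her. The agents assigned to the same set form a cluster, and all unassigned agents form one more cluster. Split clusters if necessary to obtain a $k$-clustering $\CCC$. The cluster of an assigned agent is a subset of her highest-ranked set. Hence $\loss_i(\CCC)\le\loss_i(T)$ whenever $i\in T\in W$.

Suppose that $S$ $1$-blocks $\CCC$, and let $i\in S$ and $T\in W$. If $i\in T$, then $\loss_i(S)<\loss_i(\CCC)\le\loss_i(T)$, so $i$ ranks $S$ above $T$. If $i\notin T$, she does so by construction. Thus every member of $S$ prefers $S$ to $W$, which proves \eqref{eq:small}.

\paragraph{Part (b).}
Let $1\le\beta<\sigma$. There is a $j\ge1$ with $u_j>\frac\beta{j+1}$, and hence a ranked election that is $(j,\gamma)$-unstable for some $\gamma>\frac\beta{j+1}$. Let $s$ be its number of candidates. For large $k$, let $N$ and $h$ be given by Lemma~\ref{lem:reduction}, and take
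\[
f(t)\coloneqq\sqrt{sn+t}.
\]
This function is strictly increasing, so it meets the condition of the lemma with $\alpha=1$. It remains to see that the resulting distances are Euclidean.

Let $M$ be the symmetric $n\times n$ matrix with $M_{ii}=\frac12sn$ and $M_{ii'}=-\frac12h(i,i')$ for $i\ne i'$. In each row, the absolute values of the off-diagonal entries sum to at most $\frac12s(n-1)<M_{ii}$. So $M$ is positive definite, and it is the Gram matrix of some vectors $z_i\in\mathbb R^n$. For $i\ne i'$,
\[
\lVert z_i-z_{i'}\rVert^2=M_{ii}+M_{i'i'}-2M_{ii'}=sn+h(i,i')=f\bigl(h(i,i')\bigr)^2 .
\]
By Lemma~\ref{lem:reduction}, the $(1,\beta)$-core of this point set is empty.

\paragraph{The bounds on $\sigma$.}
Condorcet cycles of growing length show that $u_1=1$, so $\sigma\ge2$. Now let $1\le\beta<\sigma$ and let $k$ be large. In the instance from part (b), every $k$-clustering is $1$-blocked by at least $\beta\frac nk$ agents. Comparing this with \eqref{eq:small} and using \eqref{eq:known}, we get
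\[
\beta\le k\,u_{k-1}\le4.911\cdot\frac k{k-1}.
\]
Letting $k\to\infty$ gives $\beta\le4.911$, and hence $\sigma\le4.911$.\qed

\medskip
Since $ku_{k-1}\le\sigma$, the last argument also shows that $\sigma=\lim_{j\to\infty}ju_j$. Note further that part (a) uses only one property of the loss: removing other agents from a cluster never increases it. In terms of the coalition size needed for stability, the Euclidean max-loss is thus a worst case among all loss functions with this property.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Let $q\coloneqq\lceil\frac nk\rceil$. As long as at least $q$ agents remain, choose $q$ of them with the smallest diameter, make them a cluster, and remove them. Any agents left at the end form one more cluster. This yields at most $k$ clusters, which we split into a $k$-clustering $\CCC$. As in the proof of fully justified representation by \citet{CMS24}, we have:
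\begin{equation}\label{eq:fjr}
\text{every set $T$ of at least $q$ agents has a member $i$ with $\loss_i(\CCC)\le\diam(T)$.}
\end{equation}
Indeed, fewer than $q$ agents are left at the end, so some step removes a member of $T$. In the first such step all of $T$ is still available, and so the chosen cluster has diameter at most $\diam(T)$.

Let $\alpha\coloneqq2^{1/s}$, suppose that $S$ $\alpha$-blocks $\CCC$, and let $D\coloneqq\diam(S)$. By the triangle inequality, $\frac D2\le\loss_i(S)\le D$ for all $i\in S$. Hence $S$ is covered by the sets
\[
S_t\coloneqq\{i\in S:\alpha^{-t}D\le\loss_i(S)\le\alpha^{1-t}D\},\qquad t=1,\dots,s.
\]
Every $i\in S_t$ satisfies
\[
\diam(S_t)\le\alpha^{1-t}D\le\alpha\loss_i(S)<\loss_i(\CCC).
\]
By \eqref{eq:fjr}, this forces $|S_t|\le q-1<\frac nk$. Thus $|S|<s\frac nk$, and $\CCC$ is in the $(2^{1/s},s)$-core.

Now assume that all nonzero distances lie in $[1,2]$, and suppose that a coalition $S$ of at least $q$ agents $\sqrt2$-blocks $\CCC$. No loss exceeds $2$, so $\diam(S)<\sqrt2$. By \eqref{eq:fjr}, some $i\in S$ has
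\[
\sqrt2\,\loss_i(S)<\loss_i(\CCC)\le\diam(S)<\sqrt2 .
\]
Then $\loss_i(S)<1$, so $\loss_i(S)=0$. This implies $\diam(S)=0$, which contradicts the displayed inequalities.\qed

\section{Outlook}\label{outlook}

Theorem~\ref{thm:threshold} equates two thresholds but does not compute their common value. Can the geometric formulation help to determine $\sigma$? Our instances also need many clusters and, in the Euclidean case, many dimensions, whereas the examples of \citet{BDKP25} need only three clusters and the plane. How large can $\beta$ be for $k=3$, and is the threshold smaller than $\sigma$ in every fixed dimension? Finally, our results do not decide whether the factor $2$ is optimal for general metric spaces when $\beta=1$.

\end{document}
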